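# Hiding Character Strings from Nearly Genuine Sequence-Alignment Mastermind Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Mastermind attack, a querier, Bob, learns a hidden string, $Q$, from the scores of comparisons between $Q$ and strings of his choice. Goodrich showed that $(N+1)K$ longest-common-subsequence (LCS) scores suffice for a string of length $N$ over $K$ colors, using guesses fabricated for the purpose. We ask whether the attack can be improved so that every guess looks genuine, that is, lies close to a known population from which $Q$ is drawn. For black-peg scores, $NK$ guesses from the population itself are known to suffice. We show that no such improvement holds for all populations under LCS scores. There is a constant $\varepsilon>0$ such that, for infinitely many $N$, some population of at least $2^{\varepsilon N}$ binary strings of length $N$ has the following property: any guess within $\varepsilon N/\log N$ insertions and deletions of one member receives exactly the same score from all the other members. An attacker confined to such guesses needs $2^{\Omega(N)}$ of them. The number of edits tolerated is the best possible up to a factor of $O(\log N)$. The population is artificial, and its construction is probabilistic.

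## 1 Introduction

In the game of *Mastermind* [6, 13], one player hides a string, $Q$, of length $N$ over an alphabet of $K$ colors. The other player tries to identify it by submitting guesses, each of which is answered with a score. Two scores are natural when the strings are genomic.

- The *black-peg* score, $b(Q,V)$, counts the positions at which $Q$ and the guess $V$ agree.
- The *sequence-alignment* score, $a(Q,V)$, is the length of a longest common subsequence of $Q$ and $V$. Here $V$ may have any length.

Goodrich [9] observed that a protocol revealing only such a score lets a dishonest party play this game against a private string. The guesses in his attacks are made up for the occasion, and some of them use only one color. We study how much of this fabrication is necessary.

### 1.1 Previous Related Work

Goodrich [9] gives an attack with $(N+1)K$ sequence-alignment queries, and faster attacks when $Q$ is known to resemble a reference string. He contrasts his model with that of Du and Atallah [7], in which a party may not introduce fake strings, and he raises the prospect of an attack going undetected. Hu *et al.* [11] study adaptive and nonadaptive recovery from edit-distance queries, again with guesses that need not resemble any genuine string. Kerschbaum *et al.* [12] propose a defense that prevents the submission of queries similar to one another.

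For black-peg scores, fabrication is unnecessary. As Berger *et al.* [3] point out, $b(Q,V)$ is an inner product of indicator vectors in $\mathbb{R}^{NK}$, so the scores of a basis of the allowed guesses determine the scores of all allowed guesses. Hence at most $NK$ guesses from any population identify every member of it.

Our construction borrows several devices. Long runs are commonly used to control alignments, as in Bringmann and Künnemann [5]. Andoni *et al.* [1] use complete bipartite configurations of strings to show that edit distance does not embed isometrically in $\ell_1$, and our data words amplify a configuration of that kind. Greedy selection of insertion-deletion codes is standard (e.g., see [15]). Lohrey [14] shows that binary subsequence testing is $\mathrm{NC}^1$-hard. We need a subsequence test for one simple function, integer comparison, and give a linear-size one directly. Exact control of edit distances at constant rate appears in Bhattacharya *et al.* [4], who embed the Hamming cube isometrically. That result concerns distances between codewords, whereas we must control the distances from every string in a large ball around a codeword.

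### 1.2 Attack Scenarios

Let

$$d(X,Y)=|X|+|Y|-2a(X,Y),$$

which is the least number of insertions and deletions that turn $X$ into $Y$. Suppose Alice's string, $Q$, belongs to a *population*, $\mathcal P$, of length-$N$ strings, which Bob knows. Call a guess $V$ *$r$-plausible* if $d(V,X)\le r$ for some $X\in\mathcal P$. We allow Bob adaptivity, randomness, and unlimited computation, but only $r$-plausible guesses. This models a protocol that validates its inputs while tolerating $r$ errors. It also models an attacker whose guesses must survive an audit.

Call $\mathcal P$ *$r$-opaque* if, whenever $X\in\mathcal P$ and $d(V,X)\le r$, the score $a(Q,V)$ is the same for all $Q\in\mathcal P\setminus\{X\}$. In such a population, a guess made by doctoring $X$ tells Bob at most whether $Q=X$.

For $r=0$, this asks only that the members be equidistant. Our subject is large $r$, and equidistance does not imply even the case $r=1$. For example, the binary strings with a single 1 are equidistant, but inserting a second 1 into one of them tests for another.

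### 1.3 Our Results

We prove the following for an absolute constant $\varepsilon>0$ and infinitely many $N$.

- There is an $(\varepsilon N/\log N)$-opaque population $\mathcal P$ of at least $2^{\varepsilon N}$ binary strings of length $N$.
- If $Q$ is uniform in $\mathcal P$, then $T$ sequence-alignment queries with $(\varepsilon N/\log N)$-plausible guesses identify $Q$ with probability at most $(T+1)2^{-\varepsilon N}$.

The guesses in Goodrich's $(N+1)K$-query attack have length at most $N$, so they are $2N$-plausible for every population. Thus, for the worst population, we determine to within a logarithmic factor how much fabrication an attack with polynomially many queries requires.

The proof has two parts. First, we arrange that every nearly optimal alignment of two members is staggered, so that each short data word of one is absorbed by a long data word of the other. The score then ignores the data. However, the point at which the absorption can finish still depends on the data, and a few well-placed edits could turn that into a difference in score. So, second, we surround the data with *ladders*, which erase this information unless Bob spends $\Omega(N/\log N)$ edits.

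## 2 Alignments of Framed Strings

An *alignment* of two strings is an order-preserving matching between equal letters. Its *size* is the number of matched pairs, and its *cost* is the number of unmatched letters in both strings. So $a$ is the largest size and $d$ is the least cost. We use the standard fact that $d(uxv,uyv)=d(x,y)$, and we write $x\preceq y$ if $x$ is a subsequence of $y$. The *mirror image* of a binary string is obtained by reversing it and exchanging 0 with 1. Logarithms are to base 2.

Given $L$, call $[x]=1^Lx\,0^L$ a *block* with *content* $x$. The displayed $1^L$ and $0^L$ are its *opening* and *closing frames*. Consider an alignment of $X=[x_1]\cdots[x_k]$ with $Y=[y_1]\cdots[y_k]$. For $i,j<k$, call $(i,j)$ a *link* if

- some pair joins the closing frames of $[x_i]$ and $[y_j]$, and
- some pair joins the opening frames of $[x_{i+1}]$ and $[y_{j+1}]$.

Cut $X$ after block $i$ and $Y$ after block $j$. No pair crosses this cut, since it would lie between the two pairs of the link and would therefore join a 0 to a 1. It follows that distinct links are strictly ordered in both coordinates.

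Cutting at all the links divides the alignment into *pieces*, whose costs add. Each piece has at least one block on each side. A piece is *regular* if it has exactly one on each side, and *irregular* otherwise. A regular piece on $[x_i]$ and $[y_j]$ costs at least $d(x_i,y_j)$.

**Lemma 1:** *If all contents have length at most $\ell$, then an irregular piece with $s$ blocks in total costs at least $2\lceil s/5\rceil L-s\ell$.*

**Proof:** Number the frames on each side of the piece from 1, so that opening frames are odd. Form a bipartite graph by joining two frames if some pair joins them, and let $\nu$ be the size of a maximum matching in this graph. By König's theorem, $\nu$ frames cover all the edges. So at most $\nu L$ pairs join two frame letters.

The edges $(u,v)$ of a maximum matching increase strictly in both coordinates, and each has $u\equiv v\pmod 2$. From one edge to the next, $u+v$ therefore grows by at least 4, unless both coordinates grow by 1. Such a short step cannot start at even coordinates, because the piece contains no link. Hence no two short steps are consecutive, and there are at most $\nu/2$ of them. Since $2\le u+v\le 2s$, we get $4(\nu-1)-\nu\le 2s-2$. For $s\ge3$, this gives

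$$\nu\le\lfloor(2s+2)/3\rfloor\le 4s/5.$$

Of the $2sL$ frame letters, at most $2\nu L$ are matched to frames and at most $s\ell$ to contents. The lemma follows, since $s-\nu\ge\lceil s/5\rceil$. ∎

## 3 The Data Words

Each member of the population carries a short word $A$, a long word $B$, and an end word $C$. Every short word fits inside every long word. Even so, comparing short with short and long with long costs more than comparing short with long twice.

**Lemma 2:** *There are an integer $\gamma$ and a constant $\rho>0$ such that the following holds for every sufficiently large multiple $n$ of 200. There are binary words $A_z,B_z,C_z$, for $1\le z\le\lfloor e^{n/20000}\rfloor$, whose lengths do not depend on $z$, such that:*

1. *$|B_z|=|A_z|+2.01n\le\gamma n$.*
2. *If $z\ne z'$, then $d(A_z,A_{z'})\ge1.95n$, $d(B_z,B_{z'})\ge2.15n$, and $d(C_z,C_{z'})\ge80n$.*
3. *For all $z,z'$, every binary string within distance $\rho n$ of $A_z$ or of $C_z$ is a subsequence of every string within distance $\rho n$ of $B_{z'}$.*
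4. *If $z\ne z'$ and the strings $u,v$ have at most $n$ runs in total, then every alignment of $C_z$ with $uC_{z'}v$ leaves more than $10n$ letters of $C_z$ unmatched.*

**Proof:** Let

$$U=\{00,\,11\},\qquad W=\{0011,\,1100,\,0101\}.$$

Each word of $U$ is a subsequence of each word of $W$. The mean distance between two independent uniform words is $\mu=2$ for $U$. It is $\mu=20/9$ for $W$, whose three pairwise distances are $4$, $4$, and $2$.

Form two strings of $n$ blocks each, with a constant frame length $L_0\ge20$ and with independent uniform contents, all from $U$ or all from $W$. Suppose that some alignment of them costs less than $(\mu-0.05)n$. By Lemma 1, an irregular piece with $s$ blocks costs at least $sL_0/5$. So at most $\eta n$ blocks on each side lie in irregular pieces, where $\eta=8/L_0$. The other blocks are paired in order, and the distances of the paired contents sum to less than $(\mu-0.05)n$.

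There are at most $(e/\eta)^{2\eta n}$ such pairings. Choose $L_0$ so that this is at most $e^{n/10000}$ and $\eta\le1/300$. For a fixed pairing, the distances are independent, and their sum must fall at least $0.04n$ below its mean. By Hoeffding's inequality [10], a sum of at most $n$ independent variables in $[0,4]$ falls $x$ or more below its mean with probability at most $e^{-x^2/(8n)}$, which here is $e^{-n/5000}$. So the cheap alignment exists with probability at most $e^{-n/10000}$.

By a union bound, there are $\lfloor e^{n/20000}\rfloor$ strings of each kind, with pairwise distances at least $1.95n$ and $2.15n$, respectively. Obtain the $A_z$ by appending the tail $(01)^{8000n}$ to those of the first kind. Obtain the $B_z$ by appending $(01)^{8000n+n/200}$ to those of the second kind. This preserves the distances and gives property 1.

Choose the $C_z$ greedily from $\{01,10\}^{4000n}$, each time discarding all strings within distance $80n$. Each choice discards at most $\binom{8000n}{40n}^2\,2^{40n}\le2^{840n}$ strings, so there are enough choices. This completes property 2.

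For property 3, let $t=\lfloor\rho n\rfloor$. A string within distance $t$ of $B_{z'}$ contains, as a subsequence, $n-t$ blocks with contents in $W$, followed by $8000n+n/200-t$ copies of $01$. Given a binary string within distance $t$ of $A_z$, cut it after each block, after each $01$ of the tail, and on both sides of each inserted letter. The blocks yield at most $n+2t$ chunks. Each has length at most $2L_0+2$ and fits in any block with content in $W$. The tail yields at most $8000n+2t$ chunks, each of which fits in $01$.

Place the first $n-t$ chunks in the available blocks. Place the remaining block chunks one letter per copy of $01$, and then place the tail chunks. This succeeds if $3t(2L_0+2)+3t\le n/200$, which holds for small $\rho$. A binary string within distance $t$ of $C_z$ has length at most $8000n+t$, so it fits in the copies of $01$ alone.

For property 4, suppose that at most $10n$ letters of $C_z$ are unmatched. The runs of $C_z$ have length at most 2. So if $j$ of its letters are matched to one run of $u$ or $v$, then at least $j/2-1$ letters of the opposite color lie between them, all unmatched. Summing over the runs, at most $22n$ letters are matched to $u$ or $v$. But then $a(C_z,C_{z'})\ge|C_z|-32n$, contrary to property 2. ∎

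All four properties remain true if every word is replaced by its mirror image.

## 4 Ladders

We begin with words whose subsequence relation compares integers.

**Lemma 3:** *For $\lambda\ge1$, there are binary words $\alpha_i,\beta_j$, for $0\le i,j<2^\lambda$, of length at most $34\lambda$, such that each $\alpha_i$ begins and ends with 1, and $\alpha_i\preceq\beta_j$ if and only if $i\le j$.*

**Proof:** We build the words from the *tokens* $\mathsf s=1$ and $\mathsf t=01$, grouped into the four-token *gates*

$$G_0=\mathsf{ssss},\quad G_1=\mathsf{stss},\quad H_0=\mathsf{tstt},\quad H_1=\mathsf{ttst},\quad H=\mathsf{tttt}.$$

Write $i$ and $j$ with $\lambda$ bits, most significant first. Form $\alpha_i$ by replacing each bit $x$ of $i$ with $G_1G_xG_1G_1$. Form $\beta_j$ by replacing each bit $y$ of $j$ with

$$H_1H_0H_1H_0\,\mathsf t\quad\text{if }y=0,\qquad H_1H_0HH\,\mathsf t\quad\text{if }y=1.$$

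Embed $\alpha_i$ greedily, from the left, in $\beta_j\mathsf{ttt}\cdots$. A token $\mathsf s$ consumes one token, and a token $\mathsf t$ consumes all tokens through the next $\mathsf t$. At corresponding gate or bit boundaries of the two words, define the *offset* as the number of tokens consumed minus the number of tokens of $\beta_j$ before the boundary.

A gate entered at offset $-1$, $0$, $1$, or $2$ leaves the offset unchanged, with one exception: $G_1$ against $H_o$, entered at offset $o$, raises it by 1. Passing the final $\mathsf t$ of a bit of $j$ lowers the offset by 1. Hence a pair of bits $x,y$ maps offsets as follows:

$$-1\mapsto-2,\qquad 0\mapsto x-y,\qquad 1\mapsto1.$$

A greedy embedding that starts later never ends earlier. So, from bit to bit, negative offsets stay negative and positive offsets stay positive. The final offset is therefore at most 0 exactly when $i\le j$. ∎

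Now set $\lambda=\lfloor\log n\rfloor$, $w=34\lambda$, and

$$m=\Big\lfloor\frac{n}{10^5\log n}\Big\rfloor,\quad h=\Big\lceil\frac{20(\gamma+2)n}{m}\Big\rceil,\quad D=4200(\gamma+2),\quad r=\Big\lfloor\frac{m}{20D}\Big\rfloor.$$

For large $n$, we have $h>w$, $m(w+1)\le n/1000$, $mh\le21(\gamma+2)n$, and $r\le\rho n$. Also, $r<n$ and $r=\Theta(n/\log n)$.

The *short ladder*, $p$, is the concatenation of the *rungs* $\alpha_i0^h$ for $i=1,\dots,m$. The *long ladder*, $p^*$, is the concatenation of the rungs $\beta_j0^h$ for $j=1,\dots,m$, where the rung is written twice whenever $D$ divides $j$. Number the rungs of $p^*$ consecutively, and let

$$\phi(i)=i+\lfloor(i-1)/D\rfloor.$$

Then $\alpha_i$ fits in the $\beta$-word of a rung of $p^*$ exactly when that rung has number at least $\phi(i)$. In particular, $p\preceq p^*$, and

$$0\le|p^*|-|p|\le 2mw+mh/D\le n/100.\tag{1}$$

The two ladders together have at most $3n/1000$ runs, and $p^*$ has at most $n$ ones.

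The next two lemmas say that an embedding delayed by edits soon catches up with the schedule $\phi$, and that an alignment with few omissions is seldom ahead of it.

**Lemma 4:** *Suppose that at most $r$ insertions and deletions of bits, in total, are made in the rungs of $p$ and $p^*$. Then, for all but at most $m/10$ indices $i$, the first $i$ edited rungs of $p$ form a subsequence of the first $\phi(i)$ edited rungs of $p^*$.*

**Proof:** Extend $p^*$ by infinitely many copies of its unedited last rung. If rung $i$ of $p$ received $t_i$ insertions, cut it into $2t_i+1$ possibly empty chunks, each a subsequence of $\alpha_i0^h$.

We place the chunks in order, one per unedited rung of $p^*$. Let $f(i)$ be the last rung used for rung $i$, with $f(0)=0$. The placement of rung $i$ starts at rung $\max\{f(i-1)+1,\phi(i)\}$ and skips edited rungs. Thus,

$$f(i)=\max\{f(i-1)+1,\phi(i)\}+x_i,$$

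where $x_i$ is $2t_i$ plus the number of edited rungs skipped. Note that $\sum x_i\le2r$.

Consider the delay $f(i)-\phi(i)\ge0$, and divide the indices into consecutive groups of $D$, the last possibly shorter. Within a group, the delay changes only by the additions $x_i$. On passing to the next group, a positive delay first drops by 1. Hence at most $2r$ groups end with a positive delay, and in every other group the delay is zero throughout. So $f(i)=\phi(i)$ for all but $2rD\le m/10$ indices. ∎

**Lemma 5:** *Let $u$ be a string and $L\ge0$. Suppose that an alignment of $p$ with $u\,p^*0^L$ leaves at most $r$ letters of $p$ unmatched and matches at most $(\gamma+1)n$ zeros of $p$ to $u$. Then, for at least $0.7m$ indices $i<m$, the first letter of rung $i+1$ of $p$ is matched in a rung of $p^*$ with number greater than $\phi(i)$.*

**Proof:** The first $\lceil m/20\rceil$ rungs of $p$ contain at least $(\gamma+2)n$ zeros, so one of these zeros is matched beyond $u$. Hence every matched 1 in a later rung is matched in a $\beta$-word of $p^*$. For each such later rung $i$ that is completely matched, let $\sigma(i)$ be the number of the rung in which its first letter is matched.

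Call $i$ *usable* if $\sigma(i)$ and $\sigma(i+1)$ are both defined. There are at least $m-1-\lceil m/20\rceil-2r\ge0.9m$ usable indices. For a usable $i$, let the last letter of $\alpha_i$ be matched in rung $\tau\ge\sigma(i)$. This letter is followed by $h>w$ matched zeros, so $\sigma(i+1)>\tau$. Thus $\sigma(i+1)-\sigma(i)\ge1$. If equality holds, then all of $\alpha_i$ is matched in the $\beta$-word of rung $\sigma(i)$, and so $\sigma(i+1)>\sigma(i)\ge\phi(i)$.

The differences $\sigma(i+1)-\sigma(i)$ sum to at most the number of rungs of $p^*$, which is at most $1.1m$. So at most $0.2m$ of them exceed 1, and equality holds for at least $0.7m$ indices. ∎

## 5 The Population

Let $q$ and $q^*$ be the mirror images of $p$ and $p^*$. Let $\ell=|q^*B_zp^*|$ and $L=100\ell$, and let $k$ be the least odd integer that is at least $10^5\ell/n$. Note that $n\le\ell=O(n)$, so $k=O(1)$. Define the *short* and *long* blocks

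$$E_z=1^L\,q\,A_z\,p\,0^L,\qquad F_z=1^L\,q^*B_z\,p^*\,0^L.$$

Our population consists of the strings

$$X_z=(C_z\,p\,0^L)\;F_z\,E_z\,F_z\cdots E_z\,F_z\;(1^L\,q\,C_z).$$

Each has $k$ blocks, counting the two *end blocks* in parentheses, which lack their outer frames. All the $X_z$ have the same length, $N=\Theta(n)$. The mirror image of $X_z$ has the same form, with mirrored data words, so each argument below may also be applied from right to left.

Write $\Lambda=|E_z|$ and $c=|F_z|-|E_z|$. By Lemma 2 and (1),

$$2n\le c\le2.03n,\qquad c\le\ell,\qquad200\ell\le\Lambda\le201\ell.$$

A *staggered division* of two members, $X$ and $Y$, consists of the following *cells*:

- blocks 1 and 2 of $X$, with block 1 of $Y$;
- block $i+1$ of $X$, with block $i$ of $Y$, for each $i=2,\dots,k-2$;
- block $k$ of $X$, with blocks $k-1$ and $k$ of $Y$.

Exchanging $X$ and $Y$ gives a second staggered division. In each cell, one side is a single short block or end block, which we call the *guest*. The other side, the *host*, contains a long block. By Lemma 2 and the relation $p\preceq p^*$, each guest is a subsequence of its host. So there is an alignment whose size is the total length, $S$, of the guests. The number $S$ is the same for both divisions and all pairs of members, and an alignment of this size costs

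$$2(\Lambda+c)+(k-3)c=2\Lambda+(k-1)c.$$

**Lemma 6:** *Let $X$ and $Y$ be distinct members, and consider an alignment of them of size at least $S-r$. For one of the staggered divisions, every pair lies within a cell, so at most $r$ guest letters are unmatched. Moreover, in the first cell, some letter of the guest's word $C$ is matched in or after the host's word $B$. The mirror statement holds in the last cell.*

**Proof:** Restore the two missing outer frames in both strings and match them identically. This does not change the cost, which is at most $2\Lambda+(k-1)c+2r\le2\Lambda+kc$. Divide the alignment into pieces, as in Section 2. Define the *excess* of a piece with $s$ blocks as its cost minus $sc/2$. The total excess is then at most $2\Lambda\le402\ell$.

Consider a maximal stretch of $j$ consecutive regular pieces. The difference between the block numbers on the two sides is constant along it. If the difference is odd, each piece has a short block and a long block, so its excess is nonnegative. If the difference is even, then by Lemma 2 the excesses are alternately at least $-0.08n$ and at least $0.12n$, so they total at least

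$$0.02nj-0.1n.\tag{2}$$

End blocks occur only in the first and last pieces. A regular piece made of end blocks costs at least $80n$, which adds at least $78n$ to (2). In all cases, a stretch has excess at least $-0.1n$.

By Lemma 1, an irregular piece has excess at least $200\lceil s/5\rceil\ell-1.5s\ell\ge192\lceil s/5\rceil\ell$. Let $J$ be the sum of $\lceil s/5\rceil$ over the irregular pieces. There are at most $J+1$ stretches, so $192J\ell-0.1n(J+1)\le402\ell$. Hence $J\le2$.

Suppose every piece had equally many blocks on its two sides. Then there would be at least $k-5$ regular pieces, all with difference zero. By (2), the total excess would be at least $0.02n(k-5)-0.3n>402\ell$, which is impossible. So there are exactly two irregular pieces, each with at most five blocks. For some $g\ge1$, one has $g$ more blocks of $X$ than of $Y$, and the other has $g$ more blocks of $Y$ than of $X$.

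In either piece, let $t$ be the number of unmatched letters on the side with fewer blocks. That side has at most two blocks. End blocks occur on both sides or on neither, and every other block has length $\Lambda$ or $\Lambda+c$. So the piece costs at least $g\Lambda-2c+2t$, and its excess is at least $g\Lambda-4.5c+2t$. Writing $t_1,t_2$ for the two values of $t$, we obtain

$$2\Lambda\ge2g\Lambda+2(t_1+t_2)-9c-0.3n.$$

The right side gains another $78n$ if the first or last piece is regular. Since $9c+0.3n<20n$, we conclude that $g=1$, that $t_1+t_2\le10n$, and that the irregular pieces are the first and the last.

By symmetry, assume that the first piece has more blocks of $X$. It has two blocks of $X$ and one of $Y$, or three of $X$ and two of $Y$. The part of $X$ before its first word $B$ is $1^LC\,p\,0^L1^Lq^*$, which has at most $n$ runs outside $C$. By property 4 of Lemma 2, some letter of the first word $C$ of $Y$ is matched in or after that word $B$.

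Suppose the piece has three blocks of $X$. Since $L>10n+3\ell$, every frame of $Y$ in the piece has a letter matched to a frame of $X$. For the closing frame of block 1 of $Y$, this must be the closing frame of block 2 or 3 of $X$. For the opening frame of block 2 of $Y$, it must be a later opening frame. The only possibility makes $(2,1)$ a link inside the piece, a contradiction.

So the first piece is the first cell. By the mirror argument, the last piece is the last cell, and the regular pieces between them are the remaining cells. ∎

## 6 Scores of Nearly Genuine Guesses

**Theorem 1:** *There is a constant $\varepsilon>0$ such that, for infinitely many $N$, there is an $(\varepsilon N/\log N)$-opaque population of at least $2^{\varepsilon N}$ binary strings of length $N$. This holds even if guesses may use additional colors.*

**Proof:** Our population has $2^{\Omega(n)}$ members, with $N=\Theta(n)$ and $r=\Theta(n/\log n)$, so it suffices to show that it is $r$-opaque. Let $X$ be a member, let $d(V,X)\le r$, and let $Y$ and $Y'$ be members other than $X$. By symmetry, it suffices to prove that $a(V,Y')\ge a(V,Y)$. Deleting the nonbinary letters of $V$ changes no score and does not increase $d(V,X)$, so we assume that $V$ is binary.

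Fix a way of obtaining $V$ from $X$ with at most $r$ insertions and deletions. Divide $V$ into edited copies of the frames, rungs, and data words of $X$, assigning letters inserted at a boundary to either side.

Let $\mathcal A$ be an optimal alignment of $V$ with $Y$. Since $a(X,Y)\ge S$, its size is at least $S$ minus the number of deletions. Discarding the pairs that use inserted letters leaves an alignment, $\mathcal A_0$, of $X$ with $Y$, of size at least $S-r$. Take the staggered division that Lemma 6 provides for $\mathcal A_0$.

*Choosing pivots.* Consider any cell but the last. Its guest ends with a data word followed by $p\,0^L$, and its host ends with $B\,p^*0^L$. We claim that $\mathcal A_0$ matches at most $(\gamma+1)n$ zeros of this $p$ before this $p^*$. In an interior cell, the only host zeros before $p^*$ are those of $q^*$ and $B$, which number at most $n+\gamma n$. In the first cell, Lemma 6 shows that no letter of $p$ is matched before $B$. This proves the claim, so Lemma 5 applies.

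Of the at least $0.7m$ indices $i$ given by Lemma 5, at most $m/10$ fail the conclusion of Lemma 4. For at most $r$ more, rung $i+1$ of the guest is edited. So some $i$ has all three of the following properties, where rungs are taken as they appear in $V$ and $Y$.

- The first letter of guest rung $i+1$ is matched beyond host rung $\phi(i)$.
- Guest rung $i+1$ is unedited.
- Guest rungs $1,\dots,i$ form a subsequence of host rungs $1,\dots,\phi(i)$.

Call the pair in the first property the *right pivot* of the cell. It belongs to both $\mathcal A_0$ and $\mathcal A$. The mirror argument, applied to $q$ and $q^*$, gives a *left pivot* in every cell but the first.

The *window* of a cell consists of the letters of $V$ and $Y$ strictly between its two pivots. For the first cell, the window extends to the beginning of both strings, and for the last cell it extends to their ends. The windows are disjoint, because each pivot lies in its own cell. Every data word of $Y$ lies inside a window.

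*Exchanging the data.* Now replace $Y$ with $Y'$, keeping the same positions for the windows. These two strings differ only inside data words, so all the pairs of $\mathcal A$ outside the windows remain valid.

The guest side of a window consists exactly of a data word, of type $A$ or $C$, together with the rungs between that word and the pivots. By property 3 of Lemma 2, this data word is a subsequence of the host's word $B$, whichever of the two has been edited. By the choice of pivots, the guest rungs on either side embed in host rungs that lie on the same side of $B$ and inside the window. So the whole guest side of the window is a subsequence of its host side.

In each window, replace the pairs of $\mathcal A$ by this embedding. It matches every guest letter in the window, so it has at least as many pairs as it replaces. The result is an alignment of $V$ with $Y'$ of size at least $|\mathcal A|=a(V,Y)$. ∎

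Consider now an attack on this population. For each plausible guess $V$, choose a member $X(V)$ within the allowed distance, and call the common score of all the other members the *default* answer. Fix Bob's random choices, and run his strategy on default answers. He makes at most $T$ guesses, $V_1,V_2,\dots$, and names a string. Unless $Q$ is one of the strings $X(V_i)$, his real interaction with Alice is identical to this one. So he succeeds on at most $T+1$ members. Averaging over his random choices gives the following.

**Theorem 2:** *Let $Q$ be drawn uniformly from the population of Theorem 1. Suppose an adaptive, randomized attacker makes at most $T$ sequence-alignment queries, all with $(\varepsilon N/\log N)$-plausible guesses. Except with probability $T2^{-\varepsilon N}$ or less, he receives only answers that he could have computed without access to $Q$. He identifies $Q$ with probability at most $(T+1)2^{-\varepsilon N}$.*

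## 7 Discussion and Future Directions

The two scores studied by Goodrich behave very differently once guesses must look genuine. With black-peg scores, $NK$ genuine guesses defeat any population. With sequence-alignment scores, some binary populations withstand exponentially many guesses, even when each guess carries $\Omega(N/\log N)$ edits of Bob's choosing. Any attack that is both efficient and this inconspicuous must therefore rely on special properties of the population.

Our constants are very small, and we make no claim that natural populations, such as human mitochondrial DNA, are opaque. The theorems apply equally to the insertion-deletion distance $d$, which carries the same information as $a$. They do not cover Levenshtein distance with unit-cost substitutions. The conversion formula in [9, Section 2] holds when a substitution costs 2, but at unit cost it already fails for the strings 0 and 1.

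The main open question is whether the factor $\log N$ can be removed. It enters only through the length of the words in Lemma 3. That lemma cannot be improved beyond a constant factor, since $m$ distinct binary words need length $\Omega(\log m)$, so a tolerance of $\Omega(N)$ would need a different kind of ladder. It would also be useful to have an explicit opaque population for which plausibility can be tested efficiently inside a secure protocol, and to know whether such populations resist attacks on whole databases, such as those of [2].
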